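# Reliable Bucket Counts on Every Data Set using LSH Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The bucket counts of a Locality Sensitive Hashing (LSH) index give the number of colliding pairs. Join size estimators use this number in place of its expectation. We ask how many independent indexes make that substitution safe on every data set.

For ordinary LSH tables, polynomially many can be necessary. If each bucket is instead split by its own binary hash function, all collision probabilities stay the same and a constant number suffices. For every data set, binary hash family and depth, the sum of squared bucket counts, divided by its mean, is dominated in convex order by $1/\chi^2_3$. This bound is sharp. In particular, one index is within a factor of 10 of the mean with probability above 0.9. We also prove a tail bound with the optimal exponent when self-pairs are excluded. It yields a join size estimator that chooses its own number of hash functions and has an error guarantee at every threshold.

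## 1. INTRODUCTION

A similarity self-join reports the pairs of a collection whose similarity reaches a threshold. Lee, Ng and Shim [11] proposed estimating its size from an LSH table that stores a count with each bucket.

Let $V$ be a collection of $n$ vectors and let $h$ be a random hash function with values in $\{0,1\}$. Write $s(u,v)=\Pr(h(u)=h(v))$. The main example is SimHash [5], which takes the sign of an inner product with a standard Gaussian vector and has $s(u,v)=1-\angle(u,v)/\pi$. An index of depth $k$ puts $u$ and $v$ in one bucket with probability $s(u,v)^k$. We count ordered pairs throughout and set

$$N=\sum_{\text{buckets }B}|B|(|B|-1),\qquad F=\sum_B|B|^2=N+n,\qquad S=S_k=\sum_{u\ne v}s(u,v)^k .$$

Thus $\mathbb EN=S$, and $N/2$ is the statistic called $N_H$ in [11]. The estimators $\hat J_U$ and LSH-S of that paper combine the observed $N$ with the theoretical probabilities $s^k$, so they treat $N$ as if it were $S$. This suggests the following problem.

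**DEFINITION 1 (THE BUCKET COUNT PROBLEM).** *Estimate $S$ from the bucket counts of $\ell$ independent indexes of depth $k$, with $\ell$ as small as possible and no assumption on $V$.*

The difficulty is that a table applies the same hash function to all of its buckets. Fluctuations multiply from one function to the next, and rare tables can account for almost all of the mean.

We remove this dependence by giving each bucket its own function, which turns the table into a tree. The relative variance of the count is still unbounded. For binary hash functions, however, its tail always decays with exponent $3/2$, and this suffices for estimation. Our contributions are as follows.

- In Section 3 we show that $n^{\Omega(1)}$ SimHash tables can be necessary, however their counts are combined.
- In Section 4 we determine the exact worst case for $F$ in a tree. We show that $O(\epsilon^{-3})$ trees estimate $n+S$, and $O(\epsilon^{-3}(1+\log^2(2k)/S))$ trees estimate $S$, to relative error $\epsilon$.
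- In Section 5 we derive a join size estimator, LSH-T, with a worst-case additive guarantee.

## 2. RELATED WORK

The stratified estimator LSH-SS [11] is analyzed under assumptions on the fractions of true pairs inside and outside the buckets of a given table. The randomness of the table itself is not analyzed. Its main guarantee at high thresholds permits error $(1+\epsilon)J$ for join size $J$, and so permits the answer zero. Rafiei and Deng [15] sketch similarity self-joins of records by reducing them to equi-joins.

Several LSH estimators are known for sums centered at a query point. Charikar and Siminelakis [6] estimate a kernel density $\mu$ with about $1/\sqrt\mu$ tables. Wu et al. [19] count neighbors by importance sampling with $O(1/(\epsilon^2p))$ tables, where $p$ is the least probability of retrieving a neighbor. LSH-T uses the same kind of inverse-probability weights. ACE [12] and RACE [7] keep only bucket counts. These analyses rest on variances, and their worst-case bounds are polynomial in $n$ when collision probabilities are polynomially small. Kernel matrix sums such as $n+S$ have also been studied by way of density queries [1, 16], which use the vectors themselves. We know of no earlier distribution-free concentration bound for the collision count of an index.

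The tree structure is not new. Prefix trees of hash values appear in LSH Forest [4]. Independent splitting of cells appears in random projection trees [8], STIT tessellations [14] and the Mondrian kernel [2].

We borrow two ideas from probability. Moments of order between 1 and 2 are a classical tool for multiplicative cascades [9]. Slanina [18] found the law $1/\chi_3^2$ as a self-similar solution of a wealth exchange model, and our identity (1) is his; see also [3, (4.21)–(4.23)]. In those models the splitting ratios have one fixed law. Here they depend on the arbitrary geometry of the data in each bucket, and we show that Slanina's law is extremal over all such geometries.

## 3. BASELINE METHOD: LSH TABLES

A table draws independent $h_1,\dots,h_k$ and stores $u$ in bucket $(h_1(u),\dots,h_k(u))$. Its counts are unreliable even for two-word documents that share one word. Let $e_0,e_1,\dots$ be the standard basis. The next theorem is proved in Appendix A.1.

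**THEOREM 1.** *Let $V=\{e_0+e_i:1\le i\le n\}$ with $n\ge2$, and let $\gamma=0.995$. A SimHash table satisfies*

$$\Pr(N\ge\gamma^kS)\le\gamma^{k/2}.$$

*For large $n$ and some $k=\Theta(\log n)$, this collection has $S\ge n^{0.02}$, while $\{e_1,\dots,e_n\}$ has $S\le1/n$. Yet on either collection, with probability $1-o(1)$, every nonempty bucket of $n^{0.01}$ independent tables is a singleton.*

These exponents are small, but other binary families give larger gaps.

**EXAMPLE 1.** *Let $h$ assign independent fair bits with probability $1/\ln n$, and be constant otherwise. For $k=\lceil2\ln^2n\rceil$ we have $S=\Theta(n)$. With probability $1-o(1)$ a table has $(2+o(1))\ln n$ functions of the first kind. Markov's inequality then gives $N\le n^{2-2\ln2+o(1)}<n^{0.62}$ with probability $1-o(1)$.*

## 4. LSH TREES FOR THE BUCKET COUNT PROBLEM

### 4.1 Preliminary: LSH Trees

An *LSH tree* of depth $k\ge1$ is a complete binary tree with an independent copy of $h$ at each internal node. The root holds $V$, and each node divides its vectors between its children according to their hash values. The leaves are the buckets.

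The functions met by any fixed vector are $k$ independent copies of $h$. The bucket of that vector therefore has the same distribution as in a table. In particular $\mathbb EN=S$, and search guarantees are unchanged. Hashing a vector still takes $k$ evaluations. More functions must be drawn, but for SimHash a node needs only the Gaussian coordinates that occur in its own vectors.

### 4.2 The Worst Case for Squared Counts

Let $X=1/\chi_3^2$ be the reciprocal of a sum of three independent squared standard Gaussians. It has mean 1 and density

$$g(x)=(2\pi)^{-1/2}x^{-5/2}e^{-1/(2x)},\qquad x>0.$$

Our first main result says that no tree fluctuates more than $X$. Appendix A.2 proves it together with its corollary.

**THEOREM 2.** *For every collection $V$, every binary hash family and every depth $k$, the ratio $R=F/\mathbb EF$ of an LSH tree satisfies*

$$\mathbb Ef(R)\le\mathbb Ef(X)\qquad\text{for all convex }f.$$

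**COROLLARY 1.** *We have $\Pr(0.1<R<10)>0.91$. For all $\lambda>0$,*

$$\Pr(R\le1/\lambda)\le(1+\lambda)e^{-\lambda/2},\qquad \Pr(R\ge\lambda)\le1.4\,\lambda^{-3/2}.$$

The variable $X$ cannot be improved, even for SimHash on nonnegative vectors. The proof is in Appendix A.3.

**THEOREM 3.** *There is a sequence of collections of nonnegative vectors and depths for which SimHash trees have $F/\mathbb EF\to X$ and $N/S\to X$ in distribution. The sequence can be chosen with $S\ge k$.*

Since $X$ has infinite variance, the relative variance of a tree has no universal bound.

### 4.3 Removing the Self-Pairs

At high thresholds we need depths at which $S$ is much smaller than $n$. There $F$ consists mostly of self-pairs, and Theorem 2 says little about $N$. Its proof also fails for $N$, because deleting the diagonal of the matrix $(s(u,v)^k)$ destroys positive semidefiniteness.

Our second main result uses a different property of binary hashing: among any three vectors, two collide. Put $\kappa=1+\ln k$. The proof is in Appendix A.4.

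**THEOREM 4.** *There is an absolute constant $C$ such that, for every collection, binary hash family, depth and $\Lambda>0$, an LSH tree satisfies*

$$\Pr(N>\Lambda)\le C\,\frac{S^{3/2}+\kappa S}{\Lambda^{3/2}}.$$

This bound prevents rare trees from accounting for the mean, so averaging controls underestimation as well (Appendix A.5).

**COROLLARY 2.** *Let $0<\epsilon\le1$. Each of the following holds with probability at least $0.9$.*

1. *The average of $F$ over $O(\epsilon^{-3})$ trees lies in $(1\pm\epsilon)(n+S)$.*
2. *If $S>0$, the average of $N$ over $O(\epsilon^{-3}(1+\kappa^2/S))$ trees lies in $(1\pm\epsilon)S$.*

For $k=O(\log n)$ and fixed $\epsilon$, a constant number of trees thus suffices once $S\ge(\log\log n)^2$.

These bounds are nearly the best possible. Theorem 3 shows that the exponent $3/2$ is optimal. It also shows that averaging needs order $\epsilon^{-3}$ trees, because averages of $\ell$ copies of $X$ fluctuate on the $3/2$-stable scale $\ell^{-1/3}$. Finally, $\Omega(1/S)$ trees are needed to see any collision.

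## 5. JOIN SIZE ESTIMATION USING LSH TREES

For $0<\sigma\le1$, let $J(\sigma)$ count the pairs $u\ne v$ with $s(u,v)\ge\sigma$. With SimHash, the cosine threshold $\tau$ corresponds to $\sigma=1-\arccos(\tau)/\pi$.

### 5.1 LSH-T: Sampling at a Chosen Depth

A tree contains an index of every depth $t\le k$, and every depth gives a bound $J(\sigma)\le S_t/\sigma^t$. LSH-T uses the bucket counts to find the best of these bounds and samples at that depth. This is a data-driven counterpart of the choice of $k$ discussed in [11, Appendix B.1].

**Algorithm 1** LSH-T

**Procedure Build**
1. Build $r$ groups of $\ell$ independent trees of depth $k$.
2. For each group $i$ and $0\le t\le k$, let $\bar N_{i,t}$ be the group's average number of colliding pairs at depth $t$.
3. Let $\hat S_t$ be the median of $\bar N_{i,t}$ over $i$.

**Procedure Estimate**$(\sigma)$
1. Choose $t$ to minimize $(\hat S_t+\kappa^2)/\sigma^t$.
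2. From each group draw $m$ independent pairs. For each draw, pick one of the group's depth-$t$ buckets with weight $|B|(|B|-1)$, then a uniform pair of distinct vectors in it.
3. Let $\hat J_i$ be $\bar N_{i,t}$ times the sample mean of $\mathbf 1[s(u,v)\ge\sigma]\,s(u,v)^{-t}$. Set $\hat J_i=0$ if $\bar N_{i,t}=0$.
4. Return the median $\hat J$ of the $\hat J_i$.

### 5.2 Analysis

One guarantee covers all thresholds and all data. Appendix A.6 contains the proofs for this section.

**THEOREM 5.** *Let $0<\epsilon,\delta\le1/2$. There are $\ell=O(\epsilon^{-3})$, $m=O(\epsilon^{-2})$ and $r=O(\log(k/\delta))$ such that, for every $V$ and $\sigma$, with probability at least $1-\delta$,*

$$|\hat J-J(\sigma)|\le\epsilon\min_{0\le t\le k}\frac{S_t+\kappa^2}{\sigma^t}.$$

**COROLLARY 3.** *Suppose that $J(x)\le Ax^{-t}$ for all $x\in(0,1]$, for some $A\ge1$ and integer $1\le t\le k$. Then the bound in Theorem 5 is at most $\epsilon(1+2\ln n+\kappa^2)A\sigma^{-t}$.*

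The algorithm need not know $A$ or $t$. Take $k=O(\log n)$. Wherever such a power law is tight up to a constant, polylogarithmically many trees and sampled pairs give small relative error, even when $J\ll n$. Uniform sampling would need order $n^2/J$ pairs.

On other inputs the bound can be much larger than $J$. Some such limitation should be expected. Deciding whether $J>0$ is the closest pair problem, which needs $n^{2-o(1)}$ time in high dimension under the Strong Exponential Time Hypothesis [10].

## 6. CONCLUSION

Tables and trees look the same to any single vector, but their bucket counts behave differently. Tables can miss the expected count by a polynomial factor. For trees, the worst case over all data and all binary hash families is exactly $1/\chi_3^2$.

We have not run experiments. The constants in Corollary 1 are small, whereas our proof of Theorem 4 gives only $C\le10^5$. We do not know whether $\kappa$ can be replaced by a constant there.

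## REFERENCES

[1] A. Backurs, P. Indyk, C. Musco, T. Wagner. Faster kernel matrix algebra via density estimation. *ICML*, 2021.

[2] M. Balog, B. Lakshminarayanan, Z. Ghahramani, D. Roy, Y. W. Teh. The Mondrian kernel. *UAI*, 2016.

[3] F. Bassetti, G. Toscani. Explicit equilibria in a kinetic model of gambling. arXiv:1002.3689.

[4] M. Bawa, T. Condie, P. Ganesan. LSH Forest: self-tuning indexes for similarity search. *WWW*, 2005.

[5] M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

[6] M. Charikar, P. Siminelakis. Hashing-based-estimators for kernel density in high dimensions. *FOCS*, 2017.

[7] B. Coleman, A. Shrivastava. Sub-linear RACE sketches for approximate kernel density estimation on streaming data. *WWW*, 2020.

[8] S. Dasgupta, Y. Freund. Random projection trees and low dimensional manifolds. *STOC*, 2008.

[9] J.-P. Kahane, J. Peyrière. Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.* 22, 1976.

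[10] Karthik C. S., P. Manurangsi. On closest pair in Euclidean metric: monochromatic is as hard as bichromatic. *ITCS*, 2019.

[11] H. Lee, R. T. Ng, K. Shim. Similarity join size estimation using locality sensitive hashing. *PVLDB* 4(6), 2011. arXiv:1104.3212.

[12] C. Luo, A. Shrivastava. Arrays of (locality-sensitive) count estimators (ACE). arXiv:1706.06664.

[13] A. W. Marshall, F. Proschan. An inequality for convex functions involving majorization. *J. Math. Anal. Appl.* 12, 1965.

[14] W. Nagel, V. Weiss. Crack STIT tessellations. *Adv. Appl. Probab.* 37, 2005.

[15] D. Rafiei, F. Deng. Similarity join and similarity self-join size estimation in a streaming environment. arXiv:1806.03313.

[16] R. Shah, S. Silwal, H. Xu. Even faster kernel matrix linear algebra via density estimation. arXiv:2510.02540.

[17] M. Shaked, J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

[18] F. Slanina. Inelastically scattering particles and wealth distribution in an open economy. *Phys. Rev. E* 69, 046102, 2004.

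[19] X. Wu, M. Charikar, V. Natchu. Local density estimation in high dimensions. arXiv:1809.07471.

# APPENDIX

## A. PROOFS

### A.1 Proof of Theorem 1

Let $\Phi$ be the standard normal distribution function. Condition on the coordinate $G_0$ of one Gaussian vector. The hash values of the vectors $e_0+e_i$ are then independent bits with mean $P=\Phi(G_0)$, and $P$ is uniform on $[0,1]$. A pair collides with conditional probability $Y=P^2+(1-P)^2$. We have $\mathbb EY=2/3$ and

$$\mathbb E\sqrt Y=\int_0^1\sqrt{\frac{1+x^2}2}\,dx=\frac12+\frac{\ln(1+\sqrt2)}{2\sqrt2}<\gamma\sqrt{2/3}.$$

Given these coordinates for all $k$ functions, $N$ has mean $n(n-1)Y_1\cdots Y_k$. Jensen's inequality gives $\mathbb E\sqrt{N/S}\le\gamma^k$, and Markov's inequality gives the first claim.

Now take the least $k$ with $\gamma^kn(n-1)(2/3)^k\le1$. Then $k/\ln n\to2/\ln(3/(2\gamma))=4.87\ldots$ For large $n$, the first collection has $S>\frac23\gamma^{1-k}\ge n^{0.02}$ and $\Pr(N\ge1)\le\gamma^{k/2}\le n^{-0.012}$. The second has $\Pr(N\ge1)\le S\le n^22^{-k}\le1/n$. A union bound over the tables finishes the proof. □

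### A.2 Proofs of Theorem 2 and Corollary 1

The function $xg(x)$ is the density of $1/\chi_1^2$, the Lévy law, whose Laplace transform is $e^{-\sqrt{2\lambda}}$. Hence $\phi(\lambda)=\mathbb Ee^{-\lambda X}$ satisfies

$$\phi'(\lambda)=-e^{-\sqrt{2\lambda}},\qquad \phi(\lambda)=(1+\sqrt{2\lambda})e^{-\sqrt{2\lambda}}.$$

For $p,q\ge0$ with $p+q=1$, multiplying out gives Slanina's identity

$$\phi(p^2\lambda)\phi(q^2\lambda)=\phi(\lambda)+(p^2+q^2-1)\lambda\phi'(\lambda).\tag{1}$$

We first extend it to an inequality for convex functions. Let $X'$ be an independent copy of $X$.

**LEMMA 1.** *Let $a,b\ge0$ and $T>0$ satisfy $a+b\le T\le(\sqrt a+\sqrt b)^2$. For every convex Lipschitz $f$,*

$$\mathbb Ef(aX+bX')\le\mathbb E\big[f(TX)+(a+b-T)Xf'(TX)\big].$$

PROOF. By rescaling, assume $T=1$. Then $0\le1-a-b\le2\sqrt{ab}\le a+b$, so $a+b\in[1/2,1]$. Choose $p,q\ge0$ with $p+q=1$ and $p^2+q^2=a+b$.

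Since $2pq=1-a-b$, we have $p^2q^2\le ab$. Thus $(a,b)$ is a convex combination of $(p^2,q^2)$ and $(q^2,p^2)$. As in [13], convexity and symmetry give $\mathbb Ef(aX+bX')\le\mathbb Ef(Y)$, where $Y=p^2X+q^2X'$.

Divide (1) by $\lambda$ and invert the Laplace transforms to get

$$\Pr(Y\le x)=\Pr(X\le x)+2pq\,xg(x).$$

Therefore

$$\mathbb Ef(Y)-\mathbb Ef(X)=\int_0^\infty f'(x)\big(\Pr(Y>x)-\Pr(X>x)\big)dx=-2pq\,\mathbb E[Xf'(X)].$$

Finally, $-2pq=a+b-1$. □

Write $Y\preceq Y'$ if $\mathbb Ef(Y)\le\mathbb Ef(Y')$ for all convex $f$. For integrable variables it suffices to check Lipschitz $f$, and the order is preserved by independent sums [17, Section 3.A].

For $B\subseteq V$, let $F_j(B)$ be the sum of squared bucket counts of a depth-$j$ tree on $B$. Its mean is $M_j(B)=\sum_{u,v\in B}s(u,v)^j$, with $0^0=1$. We prove $F_j(B)\preceq M_j(B)X$ by induction on $j$. For $j=0$ the left side is constant, and the claim is Jensen's inequality.

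Let $j\ge1$ and $B\neq\emptyset$, and let the root split $B$ into $B_0,B_1$. Put

$$T=M_{j-1}(B),\qquad a=M_{j-1}(B_0),\qquad b=M_{j-1}(B_1).$$

Then $T$ is deterministic, $a+b\le T$, and $\mathbb E(a+b)=M_j(B)$. The matrix $(s(u,v)^{j-1})$ is an average of same-bucket indicator matrices, so it is positive semidefinite. The triangle inequality for its seminorm gives $T\le(\sqrt a+\sqrt b)^2$.

Given the root function, the two subtrees are independent. By induction, $F_j(B)\preceq aX+bX'$ conditionally. Apply Lemma 1 and average over the root function:

$$\mathbb Ef(F_j(B))\le\mathbb E\big[f(TX)+(M_j(B)-T)Xf'(TX)\big]\le\mathbb Ef(M_j(B)X).$$

The last step holds because a convex function lies above its tangents. This proves Theorem 2. □

For Corollary 1, apply Markov's inequality to convex functions of $R$.

- The function $e^{-\lambda^2x/2}$ gives $\Pr(R\le1/\lambda)\le e^{\lambda/2}\phi(\lambda^2/2)=(1+\lambda)e^{-\lambda/2}$.
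- From $g(x)\le(2\pi)^{-1/2}x^{-5/2}$ we get $\mathbb E(X-c)_+\le4/(3\sqrt{2\pi c})$. Taking $c=\lambda/3$ and dividing by $2\lambda/3$ gives the upper tail.
- We have
$$\mathbb E(\tfrac18-X)_+=\tfrac18\Pr(\chi_3^2>8)-\Pr(\chi_1^2>8)<0.00108,$$
$$\mathbb E(X-4)_+=\Pr(\chi_1^2<\tfrac14)-4\Pr(\chi_3^2<\tfrac14)<0.26.$$
Hence $\Pr(R\notin(0.1,10))\le0.00108/0.025+0.26/6<0.09$. □

### A.3 Proof of Theorem 3

Take $V=\{e_0+\eta e_i:1\le i\le n\}$ and $k=\lceil\eta^{-3/2}\rceil$. Condition on the coordinate $G_0$ at every node. The vectors then descend independently, with branching probabilities $P=\Phi(G_0/\eta)$ and $Q=1-P$ at each node. All pairs have $s=\mathbb E(P^2+Q^2)\ge1/2$.

Let $\mu_\nu$ be the product of the branching probabilities on the path to node $\nu$. For fixed $\eta$, the law of large numbers shows that $F/\mathbb EF$ and $N/S$ both converge, as $n\to\infty$, to

$$R_\eta=s^{-k}\sum_{|\nu|=k}\mu_\nu^2 .$$

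It suffices to prove $R_\eta\to X$ as $\eta\to0$, since we can then let $n$ grow fast enough.

Fix $\lambda>0$. Put $w_\nu=\lambda\mu_\nu^2s^{-|\nu|}$ and $L_t=\mathbb E\prod_{|\nu|=t}\phi(w_\nu)$. Then $L_0=\phi(\lambda)$ and $\mathbb E\sum_{|\nu|=t}w_\nu=\lambda$. For $w>0$ and $T=w/s$, identity (1) gives

$$\mathbb E\big[\phi(TP^2)\phi(TQ^2)\big]=\phi(T)+(w-T)\phi'(T).$$

The function $\phi''$ is positive and decreasing, and $w\phi''(w)\le1/2$. By Taylor's theorem, the right side is within $\frac12(T-w)^2\phi''(w)\le(1-s)^2w$ of $\phi(w)$.

Two products of numbers in $[0,1]$ differ by at most the sum of the differences of their factors. Nodes split independently, so summing over the levels gives

$$|L_k-\phi(\lambda)|\le\lambda k(1-s)^2.\tag{2}$$

Next, $\phi(w)\ge e^{-w}$ by Jensen's inequality. Also $\phi(w)\le1-w+w^{3/2}$, because $\phi'(w)\le-1+\sqrt{2w}$. Thus $0\le\phi(w)-e^{-w}\le\min(1,w^{3/2})\le w^{5/4}$, and

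$$|L_k-\mathbb Ee^{-\lambda R_\eta}|\le\mathbb E\sum_{|\nu|=k}w_\nu^{5/4}=\lambda^{5/4}\rho^k,\qquad\rho=s^{-5/4}\,\mathbb E(P^{5/2}+Q^{5/2}).\tag{3}$$

If a continuous function $\psi$ satisfies $|\psi(p)|=O(p(1-p))$, dominated convergence gives

$$\eta^{-1}\mathbb E\psi(P)\to(2\pi)^{-1/2}\int_{\mathbb R}\psi(\Phi(z))\,dz .$$

Hence $1-s=\Theta(\eta)$, and

$$\ln\rho=-\mathbb E\big[1-\tfrac52PQ-P^{5/2}-Q^{5/2}\big]+O(\eta^2).$$

The bracket is strictly positive, because $\alpha\mapsto P^\alpha+Q^\alpha$ is strictly convex and equals $1-\alpha PQ$ at $\alpha=2$ and $\alpha=3$. So $\ln\rho=-\Theta(\eta)$.

By the choice of $k$, both (2) and (3) tend to zero. The Laplace transforms of $R_\eta$ therefore converge to $\phi$. □

### A.4 Proof of Theorem 4

We may assume that all $s(u,v)>0$. Otherwise, replace $h$ by a constant function with a probability that tends to zero; both sides of the bound are continuous in that probability.

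Consider a node that holds a set $B$ and has $j$ levels below it. Its *weight* is

$$W=\sum_{u\ne v\in B}s(u,v)^j .$$

The root has weight $S$, and the leaf weights sum to $N$. If $j\ge1$, the children $B_0,B_1$ have weights with $\mathbb E(W_0+W_1)=W$. We prove three lemmas about one split and then sum over the tree.

Fix a node with $j\ge1$ and $b=|B|\ge2$. All sums below range over $B$. Define

$$\theta=\frac1j,\qquad K_{uv}=s(u,v)^j,\qquad x_u=\frac1{\sqrt W}\sum_{v\ne u}K_{uv},\qquad Z_i=\sum_{u\in B_i}x_u^{1-\theta}.$$

Note that $K_{uu}=1$, $\sum_ux_u=\sqrt W$, and $W_i=\sum_{u\ne v\in B_i}K_{uv}^{1-\theta}$. Also put

$$\Delta=W^{3/2}+\tfrac32\theta W-\mathbb E\big(W_0^{3/2}+W_1^{3/2}\big),\qquad r_i=\frac{W_i}{2Z_i}\big(Z_i-\sqrt{W_i}\big)^2 .$$

Terms that belong to an empty child are zero.

**LEMMA 2.** *$\Delta\ge\mathbb E(r_0+r_1)\ge0$.*

PROOF. Let $p_{uvw}=\Pr(h(u)=h(v)=h(w))$ and $\beta_{uvw}=\sqrt{K_{uv}K_{uw}K_{vw}}$. We first show that

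$$p_{uvw}\le\beta_{uvw}^\theta.\tag{4}$$

Write $p=p_{uvw}$. Let $\alpha_u$ be the probability that $h(u)$ differs from both other values, and define $\alpha_v,\alpha_w$ likewise. Since $h$ is binary, $p+\alpha_u+\alpha_v+\alpha_w=1$. Hence

$$s(v,w)\,s(u,w)\,s(u,v)=(p+\alpha_u)(p+\alpha_v)(p+\alpha_w)\ge p^3+p^2(1-p)=p^2.$$

This is (4), and it remains valid for repeated indices.

By the definition of $x_u$,

$$\sum_u\sum_{v\ne w}x_uK_{vw}=W^{3/2},\qquad\sum_u\sum_{v,w\ne u}\frac{K_{uv}K_{uw}}{x_u}=W^{3/2}.\tag{5}$$

The geometric mean of the two summands is $\beta_{uvw}$. By Cauchy–Schwarz, the sum of $\beta_{uvw}$ over distinct triples is therefore at most $W^{3/2}$. Triples with a repeated index add $2W$ to this sum in the first range of (5), and $W$ in the second.

Now use (4), (5) and the inequality $y^{1-\theta}z^\theta\le(1-\theta)y+\theta z$:

$$\mathbb E\sum_iW_iZ_i=\sum_u\sum_{v\ne w}(x_uK_{vw})^{1-\theta}p_{uvw}\le W^{3/2}+2\theta W.$$

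Cauchy–Schwarz also gives

$$W_i^2\le Z_i\sum_{u\in B_i}x_u^{-(1-\theta)}\Big(\sum_{v\in B_i\setminus\{u\}}K_{uv}^{1-\theta}\Big)^2 .$$

So, in the same way,

$$\mathbb E\sum_i\frac{W_i^2}{Z_i}\le\sum_u\sum_{v,w\ne u}\Big(\frac{K_{uv}K_{uw}}{x_u}\Big)^{1-\theta}p_{uvw}\le W^{3/2}+\theta W.$$

Average the two bounds and use $\frac12(W_iZ_i+W_i^2/Z_i)=W_i^{3/2}+r_i$. □

The next lemma says that weights grow by a bounded factor, and that one of two nontrivial children must be small.

**LEMMA 3.** *If $b\ge3$, then $W_0+W_1\le3W$. If $W_0W_1>0$, then some child satisfies $\min(Z_i,\sqrt{W_i})\le0.97\sqrt W$.*

PROOF. Two of any three vectors collide. For $b\geq3$, the average of $s$ over distinct pairs is thus at least $1/3$. Jensen's inequality gives $W\ge b(b-1)3^{-j}$. By Hölder's inequality,

$$W_0+W_1\le W^{1-\theta}\big(b(b-1)\big)^\theta\le3W,$$

$$Z_0+Z_1\le W^{(1-\theta)/2}b^\theta\le\sqrt{3W}\Big(\frac b{b-1}\Big)^{\theta/2}.$$

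If $W_0W_1>0$, then $b\ge4$. Unless $(b,j)=(4,1)$, we have $(b/(b-1))^\theta\le5/4$. The smaller $Z_i$ is then at most $\sqrt{15W}/4<0.97\sqrt W$. In the remaining case, $W_0=W_1=2$ and $W\ge4$. □

**LEMMA 4.** *With $c=7000$,*

$$\mathbb E(W_0W_1)\le c\big(\mathbb E(W_0^2+W_1^2)-W^2+4\sqrt W\,\Delta\big).$$

PROOF. Let $d_i=W_i(\sqrt{W_i}-\sqrt W)^2$. Suppose $W_0W_1>0$, and take the child $i$ from Lemma 3. If $Z_i\le0.97\sqrt W$, then

$$0.03^2\,WW_i\le W_i(\sqrt W-Z_i)^2\le2d_i+4Z_ir_i\le2\big(d_i+2\sqrt W r_i\big).$$

Otherwise $\sqrt{W_i}\le0.97\sqrt W$, and $0.03^2\,WW_i\le d_i$ directly. Since $W_0W_1\le3WW_i$, in both cases

$$W_0W_1\le c\big(d_0+d_1+2\sqrt W(r_0+r_1)\big).$$

This also holds when $W_0W_1=0$. Expanding $d_i$ gives

$$\mathbb E(d_0+d_1)=\mathbb E\sum_iW_i^2-2\sqrt W\,\mathbb E\sum_iW_i^{3/2}+W^2\le\mathbb E\sum_iW_i^2-W^2+2\sqrt W\,\Delta .$$

Lemma 2 bounds the remaining term. □

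For nodes with fewer than two vectors, all weights and $\Delta$ vanish, and Lemma 4 is trivial.

We now prove the theorem. We may assume $\Lambda\ge\max(S,1)$, because the bound is trivial for $\Lambda<S$ and follows from Markov's inequality for $\Lambda<1$.

Call an internal node *active* if it and all its ancestors have weight at most $\Lambda$. Let $\mathcal A$ be the set of active nodes, which includes the root. Let $\partial\mathcal A$ be the set of their children that are not active. Whether a node is active depends only on the functions at its strict ancestors, so the lemmas apply conditionally at each active node.

Every node in $\partial\mathcal A$ has weight at most $3\Lambda$. This follows from Lemma 3 if its parent has at least three vectors. Otherwise its weight is at most 2.

Sum the definition of $\Delta$ over $\mathcal A$. The $3/2$ powers telescope. Each level has expected total weight $S$, and $\sum_{j\le k}1/j\le\kappa$. Hence

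$$\mathbb E\sum_{\nu\in\partial\mathcal A}W_\nu^{3/2}+\mathbb E\sum_{\nu\in\mathcal A}\Delta_\nu\le U:=S^{3/2}+\tfrac32\kappa S.\tag{6}$$

Next, sum Lemma 4 over $\mathcal A$. The squares telescope, and $W_\nu^2\le\sqrt{3\Lambda}\,W_\nu^{3/2}$ on $\partial\mathcal A$. Using $\Delta_\nu\ge0$ and (6),

$$\mathbb E\sum_{\mathcal A}W_{\nu0}W_{\nu1}\le c\Big(\mathbb E\sum_{\partial\mathcal A}W_\nu^2+4\sqrt\Lambda\,\mathbb E\sum_{\mathcal A}\Delta_\nu\Big)\le4c\sqrt\Lambda\,U.\tag{7}$$

For $\nu\in\mathcal A\cup\partial\mathcal A$, let $N^*_\nu$ be the total weight of the nodes of $\partial\mathcal A$ at or below $\nu$. Let $N^*$ be this total at the root. By induction from the bottom, $N_\nu^*$ has mean $W_\nu$ given the functions above $\nu$. Given the functions at and above an active node $\nu$, the totals $N^*_{\nu0}$ and $N^*_{\nu1}$ are independent. Grouping the cross terms of $(N^*)^2$ by lowest common ancestor, we obtain from (6) and (7)

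$$\mathbb E(N^*)^2=\mathbb E\sum_{\partial\mathcal A}W_\nu^2+2\,\mathbb E\sum_{\mathcal A}W_{\nu0}W_{\nu1}\le(2+8c)\sqrt\Lambda\,U.$$

By (6), the probability that some node of $\partial\mathcal A$ has weight above $\Lambda$ is at most $U\Lambda^{-3/2}$. If none does, then $\partial\mathcal A$ is the set of all leaves and $N=N^*$. Therefore

$$\Pr(N>\Lambda)\le U\Lambda^{-3/2}+\Lambda^{-2}\,\mathbb E(N^*)^2\le(3+8c)\,U\Lambda^{-3/2}.\qquad\square$$

### A.5 Proof of Corollary 2

We use a standard truncation bound.

**LEMMA 5.** *Let $Y\ge0$ satisfy $\Pr(Y>\Lambda)\le A\Lambda^{-3/2}$ for all $\Lambda>0$. For every $\eta>0$, the average $\bar Y$ of $\ell$ independent copies satisfies*

$$\Pr(|\bar Y-\mathbb EY|>\eta)\le17\xi,\qquad\xi=A\ell^{-1/2}\eta^{-3/2}.$$

PROOF. We may assume $\xi\le1/4$. Cap each copy at $L=\ell\eta$. This changes some copy with probability at most $\xi$. It lowers the mean by at most $2AL^{-1/2}=2\xi\eta\le\eta/2$. A capped copy has second moment at most $4A\sqrt L$, so the capped average has variance at most $4\xi\eta^2$. By Chebyshev's inequality, it deviates from its mean by more than $\eta/2$ with probability at most $16\xi$. □

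For part 1, take $Y=R$, $A=1.4$ and $\eta=\epsilon$. For part 2, take $Y=N$, $A=C(S^{3/2}+\kappa S)$ and $\eta=\epsilon S$. □

### A.6 Proofs of Theorem 5 and Corollary 3

Let $D_t=S_t+\kappa^2$ and $\epsilon'=\epsilon/6$. Give a pair the score $(\sigma/s(u,v))^t$ if $s(u,v)\ge\sigma$, and 0 otherwise. In one tree, let $N_t$ be the number of pairs that collide at depth $t$, and let $Y_t$ be their total score. Then $0\le Y_t\le N_t$ and $\mathbb EY_t=\sigma^tJ(\sigma)$.

By Theorem 4, both variables satisfy the hypothesis of Lemma 5 with $A=2CD_t^{3/2}$. At $t=0$ they are constants.

For the analysis, suppose that the sampling is performed at every depth, giving estimates $\hat J_{i,t}$. Fix a group $i$ and a depth $t$. For a suitable $\ell=O(\epsilon^{-3})$, with probability at least $0.9$,

$$|\bar N_{i,t}-S_t|\le\epsilon'D_t\quad\text{and}\quad|\bar Y_{i,t}-\sigma^tJ(\sigma)|\le\epsilon'D_t .$$

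Given such trees, $\sigma^t\hat J_{i,t}$ has mean $\bar Y_{i,t}$ and variance at most $\bar N_{i,t}^2/m\le4D_t^2/m$. For a suitable $m=O(\epsilon^{-2})$, it is within $\epsilon'D_t$ of that mean with probability at least $0.9$.

All three bounds thus hold with probability at least $0.8$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ they hold for a majority of the groups at every depth.

On that event, $\hat S_t+\kappa^2\in[D_t/2,\,3D_t/2]$ for all $t$. The chosen depth therefore has $D_t/\sigma^t$ at most three times the minimum. At that depth the median has error at most $2\epsilon'D_t/\sigma^t$. This proves Theorem 5.

For Corollary 3, list the positive values $s(u,v)$, $u\neq v$, as $s_1\ge s_2\ge\cdots$. Then $i\le J(s_i)\le As_i^{-t}$, so $S_t\le\sum_{i\le n^2}A/i\le A(1+2\ln n)$. □

## B. ADDITIONAL DISCUSSION

### B.1 A Safe Upper Bound from One Tree

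LSH-SS falls back on a safe lower bound. A single tree gives a complementary upper bound without any sampling.

Let $F_t$ be the sum of its squared counts at depth $t$, and choose $\lambda=O(\log(k/\delta))$ with $k(1+\lambda)e^{-\lambda/2}\le\delta$. We have $\mathbb EF_t\ge\sigma^t(n+J(\sigma))$. By Corollary 1 and a union bound, with probability at least $1-\delta$,

$$n+J(\sigma)\le\lambda\min_{1\le t\le k}F_t/\sigma^t\qquad\text{for all }\sigma\text{ simultaneously}.$$

### B.2 Hash Functions with More Than Two Values

The restriction to binary values cannot simply be dropped. Let $h$ be constant or injective, each with probability $1/2$. A tree of depth $k=\log_2n$ then has $S=n-1$, but $N=0$ with probability $1-1/n$.

Any family can, however, be made binary by mapping its values to independent fair bits [5]. This replaces $s$ by $(1+s)/2$, which only relabels the thresholds. Theorem 5 therefore applies to every similarity that is the collision probability of a hash family, including Jaccard similarity.
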